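# On Deciding Stability of the $c\mu$ Rule in Parallel Server Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stability region of the $c\mu$ rule in multi-class parallel server systems with Bernoulli arrivals, Bernoulli services and infinite buffers. Krishnasamy, Arapostathis, Johari and Shakkottai showed that the rule can be unstable inside the capacity region. They also gave sufficient conditions for the geometric ergodicity on which their learning guarantee rests.

We prove that no necessary and sufficient condition can be checked by an algorithm. There is a single system, with fixed costs and service rates, whose stability region is undecidable. As two arrival rates vary inside the capacity region, the system is geometrically ergodic or transient according to whether a program halts.

The cause is the maximum weight matching in the definition of the rule. When links are instead chosen greedily in $c\mu$ order, we give an exact criterion for every network and show that stability always implies geometric ergodicity.

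*MSC:* 60K25, 68M20, 03D35.

## 1. Introduction.

Jobs of $U$ classes wait in separate queues for $K$ heterogeneous servers. Class $i$ has arrival rate $\lambda_i$ and holding cost $c_i$, and server $j$ serves it at rate $\mu_{ij}$. Every job leaves after one service. The $c\mu$ rule matches servers to jobs so as to maximize the sum of the weights $c_i\mu_{ij}$. With one server it is optimal [5], and it is stable exactly when the load is below one.

Krishnasamy et al. [12] asked whether the rule can be learned at constant regret when the service rates are unknown. With several servers, their answer requires the busy periods under the rule to have exponential tails. They found no general stability theory to draw on. They proved a sufficient condition for all networks, and an exact condition for *hierarchical* priority structures, where stability and geometric ergodicity coincide. This leaves the basic question: for which arrival rates is the $c\mu$ rule stable?

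The rule has two forms in [12]. It is defined by a maximum weight matching [12, Algorithm 1]. It is also described as a static priority rule on links [12, Section 5.3], which we call the *greedy* form. We answer the question for both, and the answers are opposite.

1. **The max weight form is undecidable.** We construct one system in which varying two arrival rates encodes the halting problem (Theorem 4.1). Every instance lies in the capacity region and has a unique optimal matching in each state. Each is either geometrically ergodic or transient. Hence neither stability nor the hypothesis of the regret theorem of [12] can be decided. The stationary holding cost has no computable bound, and increasing the arrival rates can restore and destroy stability infinitely many times.

2. **The greedy form has an exact criterion.** On every network, positive recurrence, geometric ergodicity and a recursive system of strict inequalities are equivalent (Theorem 3.1). No hierarchy is needed, and the boundary cases are included.

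### 1.1. Related work.

Harrison [9] showed that $c\mu$ priorities can destabilize the N-network, and Tezcan [17] analyzed that network under threshold priorities. For monotone systems, stability conditions are obtained by saturating queues one at a time; see Szpankowski [16] and Borst, Jonckheere and Leskelä [4]. The inequalities in Theorem 3.1 are of that type. The theorem in [4] leaves the boundary undetermined and gives no rate of convergence. We obtain both, the first through a monotonicity property of the total $c\mu$ weight.

Gamarnik [6] proved that stability is undecidable for constrained random walks and for a class of generalized priority policies introduced for the purpose. Gamarnik and Katz [7] treated priority networks with routing, deterministic times, finite buffers and zero service times. They also treated the Skorokhod problem with a given initial state [8]. These devices are unavailable here: there is no routing, all events are random, and the policy is prescribed.

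The closest result is that of Baeumer and Kresin [1], who prove that stationarity is undecidable for Hawkes processes with inhibition, in a dimension that grows with the program. The outer layer of our proof follows the same plan. A machine that stops from every configuration gives stability, and geometric growth protects an infinite computation from noise. Their model allows arbitrary signed interactions. Our main task is to produce signed interactions, with exact arithmetic, from competition for servers alone, and in a fixed network.

We also borrow Hooper's recursive construction of mortal machines [10, 11], the stack encoding of Siegelmann and Sontag [15], and its use for global stability by Blondel et al. [3]. Subtraction is removed by a common offset, as in Balaji et al. [2]. Numbers are represented by firing times, as in Maass [13].

### 1.2. Organization of the paper.

Section 2 fixes the model. Section 3 treats the greedy form and Section 4 the max weight form. The technical proofs are in Appendices A–D.

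## 2. Problem Setting.

### 2.1. The parallel server system.

In each time-slot, every server takes at most one job and every job at most one server. A class $i$ job at server $j$ leaves with probability $\mu_{ij}\in[0,1)$. A new job then joins queue $i$ with probability $\lambda_i\in(0,1)$. These events are independent, and jobs may be reassigned in every slot.

A pair $(i,j)$ with $\mu_{ij}>0$ is a *link*, of *weight* $c_i\mu_{ij}>0$. Every queue has a link. As in [12], links that share a queue or a server have different weights. We write $|q|$ for the $\ell_1$ norm and $\|\cdot\|$ for the maximum norm.

### 2.2. The two forms of the $c\mu$ rule.

The **max weight form** chooses an assignment of largest total weight. The **greedy form** scans the links in a fixed order of decreasing weight. It uses $(i,j)$ if server $j$ is still free and queue $i$ still has an unassigned job.

In both cases the queue-length vector $Q(t)$ is an irreducible aperiodic Markov chain. Let $R_i(q)$ be the service rate that queue $i$ receives in state $q$. The system is *stable* if $Q$ is positive recurrent with finite stationary mean.

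**Definition 2.1.** Let $\tau_0=\min\{t\ge1:Q(t)=0\}$. The chain is *exponentially stable* if, for some $a,C>0$,
$$\mathbb E_q\,e^{a\tau_0}\le Ce^{C|q|}\qquad\text{for all }q .$$

This implies stability and geometric ergodicity. It is the busy period hypothesis of [12, Theorem 5.1].

## 3. Stability of the $c\mu$ Rule: Greedy Form.

For $S\subseteq[U]$, the *$S$-system* is the chain on $\mathbb Z_+^S$ obtained by making all other queues infinite. When it is positive recurrent, $\pi_S$ denotes its stationary law.

**Theorem 3.1.** *Under the greedy form, the following are equivalent.*

1. *$Q$ is positive recurrent.*
2. *$Q$ is exponentially stable.*
3. *The queues can be ordered $i_1,\dots,i_U$ so that, for $0\le k<U$ and $S=\{i_1,\dots,i_k\}$, the $S$-system is positive recurrent and $\lambda_{i_{k+1}}<\pi_S(R_{i_{k+1}})$.*

The proof uses the following comparison. Put $w(q)=\sum_ic_iR_i(q)$.

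**Lemma 3.2.** *Let $q\le q'$, with infinite entries allowed.*

* *(a) At every point of the scan, each server that is free under $q'$ is free under $q$, and each queue has at least as many unassigned jobs under $q'$ as under $q$.*
* *(b) The chains started from $q$ and $q'$ can be coupled to remain ordered.*
* *(c) $w(q)\le w(q')$.*

*Proof.* Part (a) follows by induction along the scan. If $(i,j)$ is used only under $q$, then $j$ is already busy under $q'$. If it is used only under $q'$, then $i$ has no unassigned job under $q$. Both assertions survive in either case.

For (b), give unassigned jobs success probability zero. By (a), for each $r>0$, queue $i$ has at least as many jobs with success probability below $r$ under $q'$ as under $q$. So its jobs under $q$ inject into its jobs under $q'$, with no increase in success probability. Couple the services so that the image fails whenever the job fails, and use common arrivals.

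For (c), the number of used links of weight above $r$ is the number of busy servers at the corresponding point of the scan. Apply (a) and integrate over $r$. ∎

*Proof of Theorem 3.1.* Suppose that the $S$-system is exponentially stable, as it is for $S=\emptyset$, and that $S\ne[U]$. It suffices to prove two claims.

*Claim 1: if $Q$ is positive recurrent, then $\lambda_i<\pi_S(R_i)$ for some $i\notin S$.* Let $\pi$ be the stationary law of $Q$. Arrival and departure rates balance under $\pi$. Lemma 3.2 therefore gives
$$\sum_ic_i\lambda_i=\mathbb E_\pi w(Q)<\mathbb E_\pi w(Q_S,\infty)\le\pi_S(w)=\sum_{i\in S}c_i\lambda_i+\sum_{i\notin S}c_i\pi_S(R_i).$$
The first inequality is strict because $\pi(0)>0$ and $w(0)=0<w(0,\infty)$. The claim follows.

*Claim 2: if $i\notin S$ and $\lambda_i<\pi_S(R_i)$, the $(S\cup\{i\})$-system is exponentially stable.* Start it with $N$ jobs, and dominate its $S$-coordinates by the $S$-system $Y$. By Lemma 3.2(a), queue $i$ receives rate at least $R_i(Y,\infty)$ whenever $Q_i\ge K$. It also has a server whenever $Q_i>0$ and $Q_S=0$, so the empty state is accessible.

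Apply Lemma A.2 to $Y$ and Azuma's inequality to $Q_i$, with $H=TN$ and $\eta=\delta N$. Take $T$ large and then $\delta$ small. Outside an event of probability $e^{-cN}$, the last time at which $Q_i<K$ exceeds $H/2$. Consequently $Q_i(H)+|Y(H)|\le C\eta\le N/2$. Now apply Lemma A.1. ∎

## 4. Stability of the $c\mu$ Rule: Max Weight Form.

**Theorem 4.1.** *Let $W\subseteq\mathbb N$ be recursively enumerable. There exist a parallel server system with rational $c$ and $\mu$, a rational vector $\lambda$, a rational vector $v\ge0$ with two nonzero entries, and an integer $n_0$ with the following properties. The maximum weight assignment is unique in every state. For all $n\ge n_0$, the arrival vector*
$$\lambda(n)=\lambda+4^{-n}v$$
*lies in $(0,1)^U$ and in the interior of the capacity region. Under the max weight form, the system with arrival vector $\lambda(n)$ is*

* *exponentially stable if $n\in W$;*
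* *transient if $n\notin W$.*

**Corollary 4.2.** *There is a fixed system for which stability is undecidable from the rational arrival rates. For this system, no computable function of the arrival rates bounds the stationary holding cost on the stability region. There is also a fixed system in which stability and transience alternate infinitely often along a segment of increasing arrival rates.*

*Proof.* Take $W$ undecidable for the first two statements, and the even numbers for the last.

Suppose that a computable cost bound exists. For $n\in W$, it gives a computable finite set of stationary probability at least $1/2$. This gives a computable lower bound on $\pi(0)$, and hence a computable bound $\mathbb E_0\tau_0\le B(n)$. Then $n\notin W$ if and only if $\mathbb E_0[\tau_0\wedge k]>B(n)$ for some $k$. So the complement of $W$ is enumerable, a contradiction. ∎

We first describe the idea. When queues compete for servers, a long queue tends to make other queues longer. Computation needs the opposite effect as well, and the matching supplies it. It may park a job at a very slow server in order to leave a fast server to another queue. If a long queue takes the slow server, the parked job moves to the fast one. Its queue then empties more often and releases capacity to a further queue.

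We use this effect to build a circuit that iterates a piecewise linear map. The strength of the effect is a stationary average that we know only approximately, whereas the computation must be exact. We therefore pass all data through identical relays. The unknown averages then contribute only a common gain and a common offset.

### 4.1. The program.

Call a map *piecewise linear* if it is built from the coordinates by rational linear combinations and minima. Such maps are Lipschitz and positively homogeneous. Appendix B proves the following.

**Proposition 4.3.** *There exist a piecewise linear $F:\mathbb R^{d+1}\to\mathbb R^d$, a point $x^*\in\mathbb R^d$ and $\theta\in(0,1)$ as follows. Let $n\ge1$, let $\frac23 4^{-n}\le\xi\le\frac32 4^{-n}$, and put $F_\xi(x)=F(x,\xi x_1)$.*

* *(a) If $n\in W$, some iterate of $F_\xi$ is identically zero.*
* *(b) If $n\notin W$, there are $\delta,C_*>0$ such that every finite or infinite sequence with $\|x^0-x^*\|\le\delta$ and $\|x^{k+1}-F_\xi(x^k)\|\le\delta\theta^k$ satisfies $\frac12\le\|x^k\|\le C_*$.*

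We put $F$ in a form suited to the circuit. Write $\nabla y=(y_i-y_0)_{1\le i\le d}$. For $\tau$ indexed by $\{0,\dots,d,0',1'\}$, put
$$A\tau=(\nabla\tau,\ \tau_{1'}-\tau_{0'}-\tau_1+\tau_0).$$
Every piecewise linear function is a difference of two minima of finitely many rational linear forms. This follows by induction from
$$\min(f-g,f'-g')=\min(f+g',f'+g)-(g+g').$$
Taking a common subtrahend, we write $F_i=f_i-f_0$ with $f_i=\min_{k\in I_i}\ell_k$ and $I_i\subseteq[m]$.

Choose a rational probability vector $a$ with distinct positive entries, none equal to $1/6$. Define the matrix $P$ by $(P\tau)_k=a\cdot\tau+\ell_k(A\tau)/M$. For a large integer $M$, each row of $P$ is again such a probability vector. With $\Phi_i(\tau)=\min_{k\in I_i}(P\tau)_k$, we have
$$\nabla\Phi(\tau)=F(A\tau)/M. \tag{1}$$

### 4.2. The circuit.

The circuit consists of queues called *gates*. Each input $e$ of a gate $v$ has a source gate and a nonzero coefficient $w_e$. It carries a signal $z_e$, meant to be $0$ when the source is long and $1$ when it is short. The intended drift of $v$ is
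$$d_v=-1+\sum_{e\text{ input of }v}w_ez_e. \tag{2}$$

Put $\beta=1/(6m)$ and $\nu=\max(m,d+3)$. Fix distinct rationals $\beta_1,\dots,\beta_m\in[2\beta,3\beta]$ and $\omega_1,\dots,\omega_\nu\in[2,3]$. Choose an integer $G>12$ with $GP_{ki}>2$ for all $k,i$ and with $G\beta/(2M)\ge2\theta^{-3}$. Set
$$\gamma_1=2,\qquad\gamma_2=2G+2,\qquad\alpha=\frac1{16\gamma_2+4},\qquad\gamma_0=2\alpha .$$
A large integer $\rho$ is fixed in Appendix D.

Indices $p$ are taken modulo 3. There are three *clocks* $Z_p$ and three *banks* of *timers*. Banks 0, 1 and 2 are indexed by $\{0,\dots,d\}$, $\{0,\dots,d,0',1'\}$ and $[m]$, respectively. The remaining gates are *relays*.

In the table, each occurrence of $\langle I\rangle$ is a separate relay with a single output. If it feeds $Z_p$ or bank $p$, then $I$ is either $\{Z_{p-1}\}$ or a set of timers of bank $p-1$. These relays and bank $p$ form *stage $p$*.

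| Gate | Inputs (source; coefficient) |
|---|---|
| Clock $Z_p$ | $(Z_{p+1};1+\gamma_p)$ |
| Data inputs of $Z_0$ | $(\langle k\rangle;\beta_k)$ for $k\in[m]$ |
| Every timer of bank $p$ | $(\langle Z_{p-1}\rangle;1+\alpha)$ and $(Z_p;-\rho)$ |
| Data input of timer $i$, bank 0 | $(\langle I_i\rangle;\beta)$ |
| Data input of timer $i$ or $i'$, bank 1 | $(\langle i\rangle;\frac12)$ |
| Data inputs of timer $k$, bank 2 | $(\langle i\rangle;GP_{ki})$ for each $i$ in bank 1, and $(\langle\text{bank }1\rangle;-G)$ |
| Relay $\langle I\rangle$ of stage $p$ | $(Z_p;-\rho)$, and $\nu$ inputs with coefficients $\omega_1,\dots,\omega_\nu$ whose sources run through $I$, with repetitions |

Let $V_v$ be the sum of the positive coefficients of $v$. It exceeds 1, and it has the same value $V_p$ throughout bank $p$.

### 4.3. The queueing system.

Fix a rational $f\in(0,\frac12]$, and a rational $\varepsilon>0$ that is small in terms of the circuit, including $\rho$. Put
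$$\phi=\varepsilon f,\qquad\kappa=\varepsilon^2f,\qquad D=2\lceil1/\varepsilon\rceil .$$

**Gates.** Gate $v$ *owns* $D$ private servers, followed by one *output server* for each input whose source is $v$. Its rates on these servers decrease strictly in this order and sum to $\kappa\varepsilon$. All relays use the same list of rates. The first output of $Z_p$ is the one leading to $Z_{p-1}$.

The arrival rate of $v$ is $\kappa(3V_v-1+\varepsilon)$. Timers $0'$ and $1'$ receive an additional $\kappa4^{-n}$, where $4^{-n}\le4^{-n_0}\le\varepsilon$. Nothing else depends on $n$.

**Negative inputs.** If $w_e<0$, gate $v$ is linked at rate $\kappa|w_e|$ to the output server of the source. Put $z_e=1$ when the source does not use that server, and $z_e=0$ otherwise.

**Positive inputs.** If $w_e>0$, we insert an *inverter*. It has two queues $b,\ell$ and two servers, *out* and *fast*. The output server of the source is called its *sensor*. The rates and costs are as follows, with $\sigma$ chosen below.

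| Queue | Arrival rate | Cost | out | sensor | fast |
|---|---|---|---|---|---|
| $b$ | $\phi$ | $1$ | $\phi$ | $2\sigma$ | $f$ |
| $\ell$ | $(1-2\varepsilon)\kappa$ | $(f-\sigma)/\kappa$ | 0 | 0 | $\kappa$ |

Queue $b$ owns *out*, and $v$ is linked to *out* at rate $6\kappa w_e$. Put
$$z_e=3-6\cdot\mathbf 1\{b\text{ does not use out}\}.$$

For large $\rho$ and small $\varepsilon$, all nonzero rates lie in $(0,1)$. The rates of each gate are distinct, and its input servers are faster than its own servers.

**Costs.** A *gap* of a gate is a positive difference between two numbers among zero and its link weights. Choose the following positive rationals in turn.

1. Choose the clock costs so that all clock weights are below $\phi/4$.
2. Choose the relay costs so that all relay weights are below all clock gaps.
3. Choose the timer costs so that all timer weights are below all clock and relay gaps.
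4. Choose $\sigma\le\kappa$ so that $2\sigma$ is below all gaps.

The arrival vector lies in the interior of the capacity region. Indeed, each gate can be given all its input servers, whose total rate is at least $6\kappa V_v$. Queues $b$ and $\ell$ can share *fast*, at load $1-\varepsilon$.

A linked server is *available* to a queue unless another queue owns and uses it.

**Lemma 4.4.** *The maximum weight assignment is unique, and is as follows. Each gate places as many jobs as possible on its available servers, fastest first. Queue $b$ does likewise, in the order (out, sensor, fast) if $Q_\ell>0$ and in the order (fast, out, sensor) if $Q_\ell=0$. A nonempty $\ell$ uses fast whenever $b$ does not.*

*Proof.* The last statement holds in any optimal assignment. We may thus delete $\ell$ and, if it is nonempty, give the link from $b$ to *fast* the net weight $\sigma$.

Suppose that a queue violates the description. It can then move an unassigned or worse-placed job to a better available server. This displaces at most one job, which belongs to a queue that does not own the server. A gate gains at least a gap, which exceeds the displaced weight. Queue $b$ displaces a job only at *out*, where it gains at least $\phi-2\sigma>\phi/4$. In both cases the total weight increases, a contradiction.

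The description determines, in turn, the use of every *out* server by its owner, the clocks, the relays, the timers, and the rest of each inverter. ∎

Call $X_v=Q_v/\kappa$ the *content* of $v$. The gate is *short* if $Q_v\le D$; it then uses no output server. It is *full* if $Q_v$ is at least its number of links; it then uses every available server. When $v$ is full, the drift of $X_v$ is exactly (2), plus $4^{-n}$ for timers $0'$ and $1'$.

### 4.4. Proof of Theorem 4.1.

Let $S(t)$ be the total content of the clocks. Let $x(t)=\nabla y(t)$, where $y(t)$ lists the contents of bank 0. Appendices C and D prove the next proposition. The notion of a *clean* time is defined there. It depends on a tolerance $\eta$, persists when $\eta$ increases, and implies $\|x\|\le S$.

**Proposition 4.5.** *There is a choice of $\rho$ and $\varepsilon$ such that, for each $n\ge n_0$, there exist $\xi\in[\frac23 4^{-n},\frac32 4^{-n}]$, $\Gamma\ge\theta^{-3}$ and $C,c>0$ as follows. For every initial state and all $C\le\eta\le H$, there is an event $\mathcal E(H,\eta)$ of probability at least $1-CH^3e^{-c\eta^2/H}$ on which these statements hold whenever the intervals concerned lie in $[0,H]$.*

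* *(a) For $t\ge C|Q(0)|$, we have $|Q(t)|\le C(S(t)+\eta)$. If also $S(t)\ge C\eta$, there is a clean time in $[t,t+CS(t)]$.*
* *(b) If $t$ is clean and $S(t)\ge C\eta$, there is a clean $t'\in(t,t+CS(t)]$ such that $Q\ne0$ on $[t,t']$ and*
$$\|x(t')-\Gamma F_\xi(x(t))\|\le C\eta,\qquad S(t')\le\tfrac12S(t)+G\|x(t)\|. \tag{3}$$
* *(c) Time 0 is clean if only $Z_0$ and bank 0 are nonempty and $\|y(0)\|\le\frac34S(0)$.*

*Proof of Theorem 4.1.* **The case $n\in W$.** Let $|Q(0)|=N$ be large. Take $H=TN$ and $\eta=\delta N$, with $T$ and $\delta$ chosen below. Suppose that $\mathcal E(H,\eta)$ holds and that $|Q(t)|>N/2$ throughout $[0,H]$. For small $\delta$, part (a) gives
$$S(t)\ge N/(4C)\ge C\eta\qquad\text{for }CN\le t\le H. \tag{4}$$
Since $S(t)\le(N+Ut)/\kappa$, parts (a) and (b) give successive clean times $t_k\le C_kN$, as long as $C_kN\le H$. The constants $C_k$ do not depend on $T$ or $\delta$.

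Choose $k_0$ with $F_\xi^{k_0}=0$. The map is Lipschitz and homogeneous, so (3) gives $\|x(t_k)\|\le C'\eta$ for all $k\ge k_0$. Hence
$$S(t_{k_0+j})\le2^{-j}C''N+2GC'\eta .$$
Choose $j$ with $2^{-j}C''<1/(8C)$, then $T=C_{k_0+j}$, and finally $\delta$ small. This contradicts (4). So the queue total halves by time $TN$ except with exponentially small probability, and Lemma A.1 gives exponential stability.

**The case $n\notin W$.** Up to rounding, start with
$$X_{Z_0}=3N\|x^*\|,\qquad y_0=N\|x^*\|,\qquad y_i=y_0+Nx_i^*,$$
and with all other queues empty. Time $t_0=0$ is clean. Put $s_k=N\Gamma^k$, $\eta_k=s_k^{2/3}$ and $H_k=Ts_k$. For any fixed $T$ and large $N$, all the events $\mathcal E(H_k,\eta_k)$ hold together with probability at least $1/2$.

On this event we construct clean times $t_k$ by induction, using (b) with $(H_k,\eta_k)$. Put $x^k=x(t_k)/s_k$. For every completed step, (3) gives
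$$\|x^{k+1}-F_\xi(x^k)\|\le CN^{-1/3}\Gamma^{-k/3}\le\delta\theta^k,$$
where $\delta$ is from Proposition 4.3(b). Thus $\frac12\le\|x^k\|\le C_*$.

The lower bound gives $S(t_k)\ge s_k/2\ge C\eta_k$. The upper bound and (3) give $S(t_k)\le C's_k$, and so $t_k+CS(t_k)\le C''s_k$. These constants do not depend on $k$, $N$ or $T$. With $T=C''$, part (b) applies again.

The chain therefore avoids 0 forever with probability at least $1/2$. Being irreducible, it is transient. ∎

**Remark 4.6.** Theorem 4.1 also holds with Poisson arrivals, exponential services and preemption. Choose $f$ so small that all rates sum to less than one, and pass to the uniformized chain, which has at most one event per step. The assignment and the drifts are unchanged. Appendix C uses only upper bounds on the probabilities of simultaneous events, so the proof applies as written.

**Remark 4.7.** The network is large, and we have not tried to minimize it. Our result does not settle whether the max weight form can be stable without being geometrically ergodic.

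## Appendix A. Two Lemmas on Markov Chains.

Let $Y$ be a chain on $\mathbb Z_+^k$ with bounded increments, for which 0 is accessible from every state.

**Lemma A.1.** *Suppose that, for some $T,c>0$ and all large $|y|$, the chain started at $y$ reaches size at most $|y|/2$ by time $T|y|$ with probability at least $1-e^{-c|y|}$. Then it is exponentially stable.*

*Proof.* Let $s$ be this hitting time, capped at $\lceil T|y|\rceil$. Then
$$\mathbb E_y\,e^{as+b|Y(s)|}\le e^{b|y|}\big(e^{(2aT-b/2)|y|}+e^{(C(a+b)-c)|y|}\big).$$
For small $b$ and much smaller $a$, the right side is at most $e^{b|y|}$ outside a finite set $B$. Iterating, the hitting time $\tau_B$ of $B$ satisfies $\mathbb E_ye^{a\tau_B}\le e^{b|y|}$. From $B$, the chain reaches 0 in bounded time with probability bounded below. Summing over a geometric number of attempts, and decreasing $a$, proves the lemma. ∎

**Lemma A.2.** *Let $Y$ be exponentially stable with stationary law $\pi$, and let $\varphi$ be bounded. For $1\le\eta\le H$, the following holds with probability at least $1-CH^2e^{-c\eta^2/H}$. For every interval $J\subseteq[C(|Y(0)|+\eta),H]$,*
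$$\Big|\sum_{t\in J}\big(\varphi(Y(t))-\pi(\varphi)\big)\Big|+\max_{t\in J}|Y(t)|\le C\eta .$$

*Proof.* Except with probability $CHe^{-c\eta}$, the chain reaches 0 by time $C(|Y(0)|+\eta)$, and its next $\lceil H\rceil$ excursions have length at most $\eta$. The excursion sums of $\varphi-\pi(\varphi)$ are i.i.d. and centered, with exponential tails. Apply Bernstein's inequality to each of their first $\lceil H\rceil$ partial sums. ∎

## Appendix B. Proof of Proposition 4.3.

### B.1. A machine that stops from every configuration.

There is a counter machine $\mathcal M$ that halts exactly when $n\in W$, if it is started with $n$ in its first counter and zero in the others [14]. Each step changes each counter by at most one.

We build a machine with a finite control, a register and several infinite stacks. The register takes values in $\{0,\dots,n\}$, and can be set to $n$, decreased, or tested for zero. One stack holds return addresses, each consisting of a calling line and a state of $\mathcal M$. The other stacks have alphabet $\{1,\#\}$: there is one for each counter, and there are two token stacks. The *value* of such a stack is the number of 1s above its top $\#$, possibly infinite.

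One token stack is the *supply* and the other the *pile*. Every call and every return exchanges these roles. The only procedure is RUN.

1. Push $\#$ on the pile and on every counter. Initialize the state of $\mathcal M$. Using the register, push $n$ ones on the first counter.
2. While the supply is positive: pop a 1 from it; call RUN; push a 1 on the pile; make one step of $\mathcal M$. If $\mathcal M$ halts, stop the whole machine.
3. While the pile is positive: pop a 1 from it; call RUN; push a 1 on the supply; decrease every positive counter.
4. Using the register, repeat $n$ times: decrease the first counter if it is positive. Pop one symbol from the pile and from every counter. Return.

The *budget* of a call is the initial value of its supply. A call with finite budget $k$ makes only calls with smaller budgets. By induction, unless the machine stops, it simulates $k$ steps of $\mathcal M$ on input $n$ and returns with all stacks restored. A call with infinite budget makes only calls with finite budgets, and simulates $\mathcal M$ without limit. So if $n\notin W$, such a call runs forever.

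Now let $\mathcal M$ halt in $T$ steps, and suppose that some configuration has an infinite run. Every call made in this run has budget below $T$, and so returns with the stacks restored. Delete these calls from the run.

No remaining loop lasts forever. The register loops are bounded, line 2 makes calls with increasing budgets, and line 3 has a finite pile because its budgets are finite. Hence there are infinitely many returns to addresses present in the initial configuration.

Let $v_k$ be the value of the pile just after the $k$th such return. Execution resumes after a call in line 2 or line 3. In either case, at least $v_k+1$ tokens are put on the supply before the next return. Thus $v_{k+1}\ge v_k+1$. Eventually a call has budget at least $T$, a contradiction.

So every run is finite. The configuration space is compact, and the set of configurations that survive a given number of steps is closed. The lengths of the runs are therefore uniformly bounded.

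### B.2. Encoding by real numbers.

Give each stack an extra symbol that stands for an infinite repetition of a fixed symbol, namely 1 on the token stacks. Popping leaves it in place. The *reference run* starts RUN with just this symbol on every stack. Its budget is infinite. We arrange that each step performs at most one push or pop on each stack.

Number the symbols $0,\dots,s-1$ and put $B=2s+1$. A stack is coded by a real $u$, with top symbol $a$ when $Bu\in(2a+1,2a+2)$. Pushing $a$ is $u\mapsto(u+2a+1)/B$, and popping is the inverse map. The initial codes are obtained by pushing onto $1/2$. Control state $j$ is read when its code lies in $(j-\frac12,j+\frac12)$, and is written as $j$.

The register is set to $n$ by $u\mapsto0$ and decreased by $u\mapsto4\max(u,\xi)$. It reads as zero if $u>\frac12$ and as positive if $u<\frac12$. Its value is the number of decreases needed to reach $[\frac12,\infty)$. This is $n$ for $u=0$, and at most $n$ for every $u$.

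In the reference run, all codes are bounded independently of $n$. They lie at distance at least $B^{-2}$ from the boundaries of these tests.

Let $u$ now denote the vector of all codes, and use coordinates $x=(r,ru,g)$, where $r$ and $g$ are scalars. Consider a reading $\iota$ of the state, the top symbols and the register at which the machine does not stop. The conditions "$r>0$, $g>0$, and $u$ has reading $\iota$" say that finitely many linear forms in $x$ are positive. Let $m_\iota(x)$ be the positive part of their minimum. At most one $m_\iota(x)$ is nonzero.

The corresponding update $L_\iota=(r,ru')$ is piecewise linear in $(x,\xi r)$. With $\psi_\iota=\Lambda_0m_\iota$ for a large integer $\Lambda_0$, define
$$F_\xi(x)=\sum_\iota\Big(\max\big(-\psi_\iota,\min(L_\iota,\psi_\iota)\big),\ (\psi_\iota-\|L_\iota\|)^+\Big),$$
where the first component is computed coordinatewise. This has the form $F(x,\xi x_1)$.

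*Proof of (a).* If $F_\xi(F_\xi(x))\ne0$, the last coordinate of $F_\xi(x)$ is positive. Then $\psi_\iota>\|L_\iota\|$ for some $\iota$, and $F_\xi$ performs an exact machine step on $x$. An orbit that is nonzero after $k+1$ iterations thus performs $k$ exact steps. These form a run of the machine: decode each initial stack as far as possible, and complete it arbitrarily. By B.1, $k$ is bounded.

*Proof of (b).* Suppose that $r\in[\frac34,\frac54]$, that $g\ge\frac12$, and that $u$ is within $B^{-2}/2$ of a reference code. Then $m_\iota\ge B^{-2}/4$ for its reading $\iota$. We fix $\Lambda_0$, independently of $n$, so that $\psi_\iota\ge\|L_\iota\|+1$ at all such points. The step is then exact, and the new $g$ lies in $[1,2\Lambda_0]$.

While these conditions hold, the perturbations accumulate as follows. Those of $r$ add up. That of the control state is erased at the next step. That of the register is multiplied by at most $4^n$ before it is erased. A stack has height at most $k+1$ at step $k$, so its perturbation at that step is later multiplied by at most $B^{k+1}$.

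With $\theta=1/(2B)$, the total error in $(r,u)$ is at most $C(n)\delta$. For small $\delta$ the conditions therefore persist, and (b) follows. ∎

## Appendix C. Signals and Gates.

Constants in $O(\varepsilon)$ and $O(1)$ depend only on the circuit. Constants in $O(\eta)$ may depend on the whole system and on $n$, but not on $H$, $\eta$ or the initial state. We assume that $\eta$ exceeds a large constant. Sums over an interval $J\subseteq[0,H]$ are taken along the trajectory, and $a\lesssim b$ means
$$a\le b+O(\varepsilon)|J|+O(\eta).$$

Let $\mathcal Dh(q)=\mathbb E_q[h(Q(1))]-h(q)$. We use finitely many test functions $h$, each with bounded increments. By Azuma's inequality, except with probability $CH^2e^{-c\eta^2/H}$, they all satisfy
$$\Big|h(Q(t'))-h(Q(t))-\sum_{[t,t')}\mathcal Dh\Big|\le\eta\qquad(0\le t\le t'\le H). \tag{5}$$
The event $\mathcal E(H,\eta)$ consists of (5) and the event in Lemma C.3.

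Define the ramp $g_v=\min\{1,(2Q_v/D-1)^+\}$. It equals 1 when $v$ is not short.

**Lemma C.1.** *All inverter queues are $O(\eta)$ from time $C|Q(0)|$ on, and from time 0 if they start empty. Let $J$ be a later interval, let $e$ be an input with source $u$, and let $g$ be 1 or a ramp. Then*
$$\sum_Jg\,\mathbf 1\{u\text{ short}\}\lesssim\sum_Jgz_e\lesssim\sum_Jg, \tag{6}$$
$$\sum_Jgz_e\lesssim3\,\#\{t\in J:u\text{ does not use its output for }e\}. \tag{7}$$

*Proof.* For negative inputs, (6) and (7) hold pointwise. Consider an inverter, and put $Y=Q_b/f+Q_\ell/\kappa$. When $Y>0$, the server *fast* is busy, so $\mathcal DY\le-\varepsilon$. By (5), $Y(t)\le(Y(0)-\varepsilon t)^++O(\eta)$. This is the first assertion.

Call a state *regular* if $\ell$ uses *fast*, and let $\chi$ indicate the other states. Since $\mathcal D(Q_\ell/\kappa)=\chi-2\varepsilon$, we have $\sum_J\chi\lesssim0$.

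Let $\mathbf 1_k$ indicate the regular states with $Q_b=k$. By Lemma 4.4, only $k=0,1,2$ occur. In a regular state, $b$ leaves *out* unused exactly when $k=0$, and $k=2$ requires the sensor to be available. Thus
$$z_e=-3\cdot\mathbf 1_0+3\cdot\mathbf 1_1+3\cdot\mathbf 1_2+O(\chi),\qquad\mathbf 1_0+\mathbf 1_1+\mathbf 1_2=1-\chi .$$

Put $h_k=\mathbf 1\{Q_\ell>0,\ Q_b\ge k\}/\phi$ for $k=1,2$. We claim that
$$\mathcal Dh_1=\mathbf 1_0-\mathbf 1_1+O(\varepsilon+\chi),\qquad\mathcal Dh_2\le\mathbf 1_1-\mathbf 1_2+O(\varepsilon+\chi),$$
with equality in the second relation when the sensor is available.

Indeed, $\mathbf 1\{Q_\ell>0\}$ changes with probability at most $\kappa=\varepsilon\phi$. In regular states, the moves $0\to1$, $1\to0$, $1\to2$ and $2\to1$ of $Q_b$ have probability $\phi(1+O(\varepsilon))$, and $2\to0$ has probability $O(\varepsilon\phi)$. In an irregular state with $Q_\ell>0$ we have $Q_b\ge2$, and emptying $b$ requires a completion at *out*. If the sensor is also available, then $Q_b\ge3$, and falling below 2 requires a completion at *out* or at the sensor. These events have probability $O(\phi)$, which proves the claim.

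It follows that
$$z_e=3\cdot\mathbf 1_2-3\mathcal Dh_1+O(\varepsilon+\chi), \tag{8}$$
$$z_e\le1-4\mathcal Dh_1-2\mathcal Dh_2+O(\varepsilon+\chi), \tag{9}$$
with equality in (9) when $u$ is short.

The probability that any gate changes length in a slot is $O(\kappa)$. So $g\,\mathcal Dh_k=\mathcal D(gh_k)+O(\varepsilon)$ for any $[0,1]$-valued function $g$ of the gate lengths. The functions $gh_k$ are bounded, so by (5) their drifts sum to $O(\eta)$.

Multiplying (8) and (9) by $g$ and summing gives (7) and the upper bound in (6). For the lower bound, multiply (9) by $g\mathbf 1\{u\text{ short}\}$, multiply (8) by $g\mathbf 1\{u\text{ not short}\}$, and add. ∎

A gate is *high* on $J$ if it is full after the first $O(\eta)$ slots. It is *low* on $J$ if, on every subinterval, the number of slots in which it is not short is $\lesssim0$.

Suppose that some sources of $v$ are known to be high on $J$ and some to be low. Let $[d^-,d^+]$ be the range of (2) when $z_e=0$ for the high sources, $z_e=1$ for the low sources, and $z_e\in[0,1]$ for the rest.

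**Lemma C.2.** *Let $J$ be as in Lemma C.1, and let $[t,t')\subseteq J$.*

* *(a) $X_v(t')\ge X_v(t)+(d^--O(\varepsilon))(t'-t)-O(\eta)$. In particular, $v$ is high if $d^->0$.*
* *(b) $X_v(t')\le\big(X_v(t)+(d^++O(\varepsilon))(t'-t)\big)^++O(\eta)$.*
* *(c) $-\sum_{[t,t')}g_vd_v\lesssim X_v(t)$. In particular, if $d^+\le-\frac12$ and $X_v=O(\eta)$ at the start of $J$, then $v$ is low and $X_v=O(\eta)$ on $J$.*

*Proof.* The drift of $X_v$ is always at least $d_v$, so (a) follows from (5)–(7). When $Q_v\ge D/2$, the gate uses all its available input servers, and the drift is at most $d_v+2\varepsilon$. Summing from the last time at which $Q_v<D/2$, or from $t$ if there is none, gives (b).

For (c), let $\Psi$ be $\kappa^{-1}$ times the integral of the ramp from 0 to $Q_v$. Then $0\le\Psi\le X_v$. The ramp is $(2/D)$-Lipschitz, and the increment of $Q_v$ has second moment $O(\kappa)$. Hence $\mathcal D\Psi\le g_vd_v+O(\varepsilon)$, and (5) gives the inequality. If $d^+\le-\frac12$, then (6) and (7) yield $\frac12\sum g_v\lesssim X_v(t)$. This is $O(\eta)$ by (b). ∎

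The next lemma has no error of order $\varepsilon|J|$. This is what makes the computation exact.

**Lemma C.3.** *There are constants $\zeta_0=O(\varepsilon)$ and $\zeta_\pm=1+O(\varepsilon)$ such that, outside a further event of probability $CH^3e^{-c\eta^2/H}$, the following hold for every $J$ as in Lemma C.1.*

* *(a) If the source of a positive input $e$ is full throughout $J$, then $\sum_Jz_e=\zeta_0|J|+O(\eta)$.*
* *(b) Suppose that the source of $e$ is a relay with content $O(\eta)$ at the start of $J$, all of whose sources are full throughout $J$. Then $\sum_Jz_e=\zeta_\pm|J|+O(\eta)$, where the sign is that of $w_e$.*

*Proof.* In (a), consider the inverter of $e$. In (b), consider the relay, its input inverters, and the inverter of $e$ if there is one. By Lemma 4.4, while the specified sources are full, this subsystem is an autonomous Markov chain, and $z_e$ is a function of its state. All inverters are identical and all relays have the same rates. So only three such chains occur.

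Run each chain with its sources permanently full. The empty state is accessible, and Lemmas C.1 and C.2 apply, with $d^+=-1$ for the relay. From size $N$, the chain has size $O(\eta)$ by time $CN$. Taking $\eta$ to be a small multiple of $N$, Lemma A.1 shows that it is exponentially stable.

Let $\zeta_0,\zeta_\pm$ be the stationary means of $z_e$. Their estimates follow from (6), (7) and Lemma C.2(c), with $\eta=H^{2/3}$ and $H\to\infty$. Finally, from each starting time $t\le H$, couple the subsystem with its autonomous version until a source ceases to be full. Apply Lemma A.2 and a union bound. ∎

## Appendix D. Proof of Proposition 4.5.

We work on $\mathcal E(H,\eta)$, and use Lemma C.2 repeatedly.

### D.1. The clock.

While all three clocks are full, each has $d^+\le-\frac12$. So from some time $t_*=C|Q(0)|$ on, the inverter queues and the smallest clock content are $O(\eta)$. For the initial states in Proposition 4.5(c), we take $t_*=0$.

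Let $t\ge t_*$, and suppose that $X_{Z_{p-1}}(t)=O(\eta)$. Let $t+T$ be the first time, from $t$ on, at which $Z_p$ is not full. Call $[t,t+T)$ a *$p$-phase*. During it, the following hold up to errors $O(\eta)$ in the contents and $O(\varepsilon)$ in the rates.

* $Z_p$ is full, so $Z_{p-1}$ is low and has content $O(\eta)$.
* Hence $Z_{p+1}$ is high and grows at a rate in $[\gamma_{p+1},\gamma_{p+1}+\frac12]$. The rate is $\gamma_{p+1}$ unless $p+1=0$.
* Hence $Z_p$ decreases at a rate in $[\frac12,1]$. The rate is 1 unless $p=0$.

A $(p+1)$-phase follows. Every phase after the first is *complete*, meaning that the other two clocks start it with content $O(\eta)$. These constants do not accumulate, since each phase ends with a clock that is not full.

Say that $S$ is *large* if $S/\eta$ exceeds a suitable constant. If $S(t)$ is large, then $T\le4S(t)$, and $T\ge S(t)/2$ when the phase is complete. Moreover, throughout the phase, $S$ stays within a factor of $S(t)$ that depends only on the $\gamma_p$.

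### D.2. The clock bounds the other gates.

The next lemma also covers periods in which the clocks are too small to keep time.

**Lemma D.1.** *There is a constant $\Lambda\ge1$, independent of $\rho$ and $\varepsilon$, such that for large $\rho$, small $\varepsilon$ and every timer or relay $v$,*
$$X_v(t)\le\big(X_v(t_*)-(t-t_*)\big)^++\Lambda S(t)+O(\eta)\qquad(t\ge t_*). \tag{10}$$

*Proof.* Let $N_p(J)$ count the slots in $J=[t,t')$ in which $Z_p$ does not use its first output. In such a slot it uses no output at all. In this proof, $c_0$ and $C_0$ denote positive constants that depend only on the $\gamma_p$.

Lemma C.2(c) for $Z_{p-1}$, together with (6) and (7), gives
$$\#\{s\in J:Z_{p-1}\text{ not short}\}\lesssim2S(t)+6(1+\gamma_{p-1})N_p(J).$$
Applying (5) and (6) to $Z_{p+1}$ gives
$$\gamma_{p+1}|J|\lesssim S(t')+(1+\gamma_{p+1})\,\#\{s\in J:Z_{p-1}\text{ not short}\}.$$
For small $\varepsilon$, these imply
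$$N_p(J)\ge c_0|J|-C_0\big(S(t)+S(t')\big)-O(\eta). \tag{11}$$

We next remove the term $S(t)$. Let $s$ be the first time in $[t,t']$ at which $S$ is not large, or $t'$ if there is none. Then $S(s)\le S(t')+O(\eta)$.

Cover $[t,s)$ by consecutive phases. Within three phases, each is followed by a complete $(p+1)$-phase whose length is at least $c_0$ times its own. There $Z_p$ is low, so at least half the slots count towards $N_p$. This accounts for all phases except at most the last four, whose total length is at most $C_0S(s)$. Adding (11) on $[s,t')$, we obtain
$$N_p(J)\ge c_0|J|-C_0S(t')-O(\eta).$$

Let $V=\max_vV_v$, and take $\rho\ge(V+1)/c_0$. If a gate $v$ of stage $p$ is full throughout $J$, then
$$X_v(t')-X_v(t)\le V|J|-\frac{V+1}{c_0}N_p(J)+O(\eta)\le-|J|+\Lambda S(t')+O(\eta),$$
where $\Lambda=1+C_0(V+1)/c_0$. Apply this from the last time at which $v$ was not full, or from $t_*$. ∎

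We now fix $\rho$, requiring also that $\rho\ge V+3\Lambda$, and then fix $\varepsilon$.

By (10), all timers and relays have content at most $\Lambda S+O(\eta)$ from a time $t_{**}=C|Q(0)|$ on. This proves the first assertion of Proposition 4.5(a). For the initial states in part (c), the bound holds for the relays from time 0, and we take $t_{**}=0$ in the definition of a clean phase below.

In a complete $p$-phase, the gates of stage $p-1$ have $d^+\le-3\Lambda$, because $Z_{p-1}$ is low. This gives the following.

**Reset property.** If $S$ is large, each gate of stage $p-1$ that starts a complete $p$-phase with content at most $\Lambda S+O(\eta)$ ends it with content $O(\eta)$.

### D.3. Clean phases.

Fix a large constant $A_1$. A complete $p$-phase starting at $t\ge t_{**}$ is *clean* if, at time $t$:

1. the timers of bank $p-1$ and all gates of stage $p+1$ have content at most $A_1\eta$;
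2. the timers of bank $p$ have content at most $\frac34X_{Z_p}$.

A *clean time* is the start of a clean 0-phase. Proposition 4.5(c) is immediate.

Consider a clean $p$-phase $[t,t+T)$ with $S(t)$ large.

*Bank $p$ empties.* The clock $Z_{p-1}$ is low, and hence so are the timers of bank $p-1$. The relays of stage $p$ therefore have $d^-\ge1$ and are high. So $Z_p$ and bank $p$ have $d^\pm=-1$, and $T=(1+O(\varepsilon))S(t)+O(\eta)$.

Timer $i$ of bank $p$ first fails to be full at some time $t+\tau_i$ with $\tau_i<T$, and it is low afterwards. By Lemma C.3(a),
$$X_i(t)=a_p\tau_i+O(\eta),\qquad a_p=1-\zeta_0V_p. \tag{12}$$
For timers $0'$ and $1'$, the factor is $a_1-4^{-n}$ instead.

*The relays of stage $p+1$ switch.* Put $\tau_I=\min_{i\in I}\tau_i$, and $\tau_I=T$ for $I=\{Z_p\}$. The clock $Z_{p+1}$ is high. So, apart from $O(\eta)$ initial slots, all sources of $\langle I\rangle$ are full until $t+\tau_I$. After that one source is low, and the relay has $d^-\ge1$ and is high. By Lemma C.3, its output $e$ satisfies, for $0\le s\le T$,
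$$\sum_{[t,t+s)}z_e=O(\eta)+\begin{cases}\zeta_0s+(\zeta_+-\zeta_0)\min(s,\tau_I),&w_e>0,\\ \zeta_-\min(s,\tau_I),&w_e<0.\end{cases} \tag{13}$$

*Bank $p+1$ fills.* For any of its timers, (13) shows that the sum of (2) over $[t,t+s)$ is
$$\alpha s+\sum_{e\text{ data}}w_e\min(s,\tau_{I_e})+O(\varepsilon)s+O(\eta),$$
where $\langle I_e\rangle$ is the source of $e$. The data sum is nonnegative. For bank 2, this holds because the rows of $P$ are probability vectors. Hence the timer is high, and its drift is given exactly by Section 4.3.

At the end of the phase, up to errors $O(\varepsilon)T+O(\eta)$, the timer $v$ and the next clock thus have contents
$$X_v=\alpha T+\sum_{e\text{ data}}w_e\tau_{I_e},\qquad X_{Z_{p+1}}=\gamma_{p+1}T+\sum_{e\text{ data}}w_e\tau_{I_e}, \tag{14}$$
each sum running over the data inputs of the gate concerned. All timers of a bank have the same $V_v$ and the same negative inputs, up to the choice of identical relays. So (13) also gives the sharper formula
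$$X_v=b_0+(\zeta_+-\zeta_0)\sum_{e\text{ data},\ w_e>0}w_e\tau_{I_e}+O(\eta). \tag{15}$$
Here $b_0$ is common to the bank, except that timers $0'$ and $1'$ both have $b_0+4^{-n}T$.

*The next phase is clean.* By the choice of the $\gamma_p$ and $\beta_k$, the first expression in (14) is at most half the second. This gives condition 2.

Stage $p-1$ is emptied by the reset property. Bank $p$ is emptied by Lemma C.2(b), applied from the time its relays are full. In both applications the positive part in that lemma vanishes when $S$ is large, and the remaining constant does not involve $A_1$. We take $A_1$ larger than these constants, which gives condition 1.

### D.4. One cycle.

Start at a clean time with $S$ large, and follow phases 0, 1 and 2. Their total length is at most $CS$, the clocks are never all empty, and the cycle ends at a clean time. Let $\tau$ be the vector of emptying times of bank 1.

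By (12) and (15) for phase 0, and (12) for phase 1,
$$A\tau=\frac{\zeta_+-\zeta_0}{2a_0a_1}\,(x,\xi x_1)+O(\eta),\qquad\xi=\frac{4^{-n}}{a_1-4^{-n}}=4^{-n}(1+O(\varepsilon)).$$
Up to a common offset and $O(\eta)$, the emptying times of bank 2 are $(\zeta_+-\zeta_0)GP\tau/a_2$. In the same sense, the new contents of bank 0 are $(\zeta_+-\zeta_0)^2G\beta\,\Phi(\tau)/a_2$. By (1), the new value of $x$ is $\Gamma F_\xi(x)+O(\eta)$, where
$$\Gamma=\frac{(\zeta_+-\zeta_0)^3}{a_0a_1a_2}\cdot\frac{G\beta}{2M}\ge\theta^{-3}.$$

For the clock, use (14) and omit errors $O(\varepsilon)S+O(\eta)$. The three phases have lengths $S$, $2S$ and $2\gamma_2S$. The entries of $\tau$ differ by at most $\|x\|$, so the emptying times of bank 2 are at most $2\alpha S+G\|x\|$. Since $\sum_k\beta_k\le\frac12$, the new clock content is at most
$$4\alpha\gamma_2S+\alpha S+\tfrac12G\|x\|=\tfrac14S+\tfrac12G\|x\|.$$
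The omitted errors total at most $S/4$. This proves Proposition 4.5(b).

### D.5. Reaching a clean time.

Let $t\ge C|Q(0)|$, and let $S(t)$ be large enough to remain large for the next eight phases. Among them are consecutive complete phases 2, 0 and 1. By the reset property, these empty stages 1, 2 and 0, respectively. Let $T_0$ and $T_1$ be the lengths of the last two, so that $T_1=(2+O(\varepsilon))T_0+O(\eta)$.

In phase 0, bank 1 has $d^+\le\alpha+\frac12$, whatever its data signals are. Its contents therefore end below $\frac34T_0$. In phase 1, its relays $\langle Z_0\rangle$ are high, so $d^+\le-\frac12$. Its contents end at $O(\eta)$, and we take $A_1$ larger than this constant too.

Also in phase 1, bank 2 starts with contents $O(\eta)$ and has $d^+\le\alpha+G$. Meanwhile $Z_2$ grows at rate $2G+2+O(\varepsilon)$. So both conditions hold for the next 2-phase. By D.3, the 0-phase after it is clean, and it starts by time $t+CS(t)$. This completes the proof of Proposition 4.5(a). ∎

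## References

[1] B. Baeumer and C. Kresin. Undecidability of stationarity for signed ReLU Hawkes processes. arXiv:2612.04766, 2026.

[2] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez and M. Shirmohammadi. On the complexity of value iteration. *Proc. ICALP*, 2019.

[3] V. D. Blondel, O. Bournez, P. Koiran and J. N. Tsitsiklis. The stability of saturated linear dynamical systems is undecidable. *J. Comput. System Sci.* 62:442–462, 2001.

[4] S. Borst, M. Jonckheere and L. Leskelä. Stability of parallel queueing systems with coupled service rates. *Discrete Event Dyn. Syst.* 18:447–472, 2008. Revised version: arXiv:1001.1560.

[5] C. Buyukkoc, P. Varaiya and J. Walrand. The $c\mu$ rule revisited. *Adv. Appl. Probab.* 17:237–238, 1985.

[6] D. Gamarnik. On deciding stability of constrained homogeneous random walks and queueing systems. *Math. Oper. Res.* 27:272–293, 2002.

[7] D. Gamarnik and D. Katz. On deciding stability of multiclass queueing networks under buffer priority scheduling policies. *Ann. Appl. Probab.* 19:2008–2037, 2009.

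[8] D. Gamarnik and D. Katz. Stability of Skorokhod problem is undecidable. arXiv:1007.1694, 2010.

[9] J. M. Harrison. Heavy traffic analysis of a system with parallel servers: asymptotic optimality of discrete-review policies. *Ann. Appl. Probab.* 8:822–848, 1998.

[10] P. K. Hooper. The undecidability of the Turing machine immortality problem. *J. Symbolic Logic* 31:219–234, 1966.

[11] J. Kari and N. Ollinger. Periodicity and immortality in reversible computing. *Proc. MFCS*, 2008.

[12] S. Krishnasamy, A. Arapostathis, R. Johari and S. Shakkottai. On learning the $c\mu$ rule in single and parallel server networks. arXiv:1802.06723, 2018.

[13] W. Maass. Fast sigmoidal networks via spiking neurons. *Neural Comput.* 9:279–304, 1997.

[14] M. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.

[15] H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. *J. Comput. System Sci.* 50:132–150, 1995.

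[16] W. Szpankowski. Stability conditions for some distributed systems: buffered random access systems. *Adv. Appl. Probab.* 26:498–515, 1994.

[17] T. Tezcan. Stability analysis of N-model systems under a static priority rule. *Queueing Syst.* 73, 2013.
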